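# When does a possibilistic prior avoid the marginalisation paradox?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Possibility theory has a proper prior that expresses complete ignorance. Hieu et al. (2025) observed that this prior removes the marginalisation paradox from the exponential change-point example of Dawid, Stone and Zidek. We determine how far this observation extends. We allow errors in any Lie group, with any continuous positive density vanishing at infinity, and we fix a sample size $n\ge 4$. Our contributions are i) a model-free identity linking the ratio of the Bayesian and possibilistic evidences to sufficiency, ii) a proof that the paradox is absent for all jumps exactly when the group is unimodular and the error density comes from a potential on a homogeneous convex domain, and iii) explicit lists of these densities. On $\mathbb R^d$ they are the products of normal and log-gamma densities in suitable coordinates, on $\mathrm{GL}_d(\mathbb R)$ they are transformed Wishart densities, and on the location-scale group there are none. When the uninformative prior fails, no other possibility function restores agreement with the reduced model for all jumps. No differentiability, log-concavity or exponential-family structure is assumed.

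## 1 INTRODUCTION

A marginalisation paradox (Dawid et al., 1973) occurs when a posterior depends on the data only through a statistic, yet cannot be recovered from the law of that statistic with any prior. Proper probabilistic priors never produce it, so it is usually blamed on impropriety.

In possibility theory, the constant function $\mathbf 1$ is a proper prior on every parameter space. Hieu et al. (2025, Example 2) apply it to the first example of Dawid et al., a change point in a sequence of exponential variables, and find that the paradox disappears. It is natural to ask whether this is due to the prior or to the exponential distribution.

We show that it is due to the distribution, and we identify the distributions that share the property. Take multiplicative errors whose logarithm has a continuous positive density vanishing at infinity. If the paradox is absent for one sample size $n\ge4$ and for the two jumps $2$ and $3$, then the errors are log-normal or generalised gamma. For errors in a general Lie group, the answer is given by the geometry of homogeneous convex domains.

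Section 2 recalls the necessary notions and Section 3 discusses earlier work. The model is introduced in Section 4. Section 5 contains i) the identity on which the argument rests, ii) the characterisation on a general Lie group, and iii) the explicit lists. Proofs are in the supplementary material.

## 2 OVERVIEW OF THE MARGINALISATION PARADOX

**Possibilistic priors** A possibility function on a set $\Theta$ is a function $f:\Theta\to[0,1]$ with supremum $1$. Consider a likelihood $p(x\,|\,\theta,m)$, where $m$ is the value of a discrete random variable $M$ with law $p_M$, and where the nuisance parameter $\theta$ is described by $f$. Following Hieu et al. (2025), the joint prior is the outer probability measure $\varphi\mapsto\sum_m p_M(m)\sup_\theta f(\theta)\varphi(m,\theta)$, and conditioning gives

$$p_M(m\,|\,x)\ \propto\ p_M(m)\sup_{\theta\in\Theta} f(\theta)\,p(x\,|\,\theta,m). \tag{1}$$

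Exchanging the sum and the supremum in the prior does not alter the ratios between the credibilities of the events $M=m$. Our results therefore apply to both orders.

**Reconcilability** Let $z$ be a statistic whose law $p(z\,|\,m)$ does not depend on $\theta$. We call $f$ *reconcilable* if there is a distribution $\pi$ such that

$$p_M(m\,|\,x)\propto\pi(m)\,p(z\,|\,m)\qquad\text{for all }x.$$

We do not require $\pi=p_M$. A marginalisation paradox occurs when (1) depends on $x$ only through $z$ and $f$ is not reconcilable.

**Haar measure** For a Lie group $G$ with identity $\mathsf e$, we fix a left Haar measure $\mu$. The modular function $\Delta$ is the homomorphism defined by

$$\int F(ua)\,\mu(\mathrm du)=\Delta(a)^{-1}\int F\,\mathrm d\mu .$$

The group is *unimodular* if $\Delta=1$. Abelian groups, compact groups and $\mathrm{GL}_d(\mathbb R)$ are unimodular. The location-scale group of maps $t\mapsto at+b$ is not.

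## 3 RELATED WORK

**Marginal and profile likelihoods** In group models, Dawid et al. (1973) showed that the right Haar prior avoids the paradox. With $f=\mathbf 1$, the supremum in (1) is a profile likelihood. It is well known that profile and integrated likelihoods generally differ (Barndorff-Nielsen, 1983; Berger et al., 1999). Our question is when they can be reconciled exactly.

**Exact approximations** Daniels (1980) and Blæsild and Jensen (1985) characterised the univariate laws with exact saddlepoint approximations. The closest result to ours is by Bartlett et al. (2013). They determined the one-dimensional exponential families in which Bayesian prediction with the Jeffreys prior coincides with sequential normalised maximum likelihood, namely the Gaussian, gamma and Tweedie-$3/2$ families. Kontsevich and Odesskii (2023) study formal exactness of the stationary phase method in several variables. These works start from an exponential family or a Fourier kernel, and use all sample sizes or all orders of an expansion. For group models, we use one sample size, allow any dimension, and derive the exponential family.

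**Exponential transformation models** Dynkin (1951) and Ferguson (1962) identified the normal and log-gamma laws as the one-parameter exponential families generated by translations. The general theory is due to Barndorff-Nielsen et al. (1982). Once sufficiency has been established, our list on the real line is their list. The new step is to obtain sufficiency from the absence of the paradox.

**Homogeneous convex domains** The geometric objects in our characterisation were studied by Vinberg (1963) and Shima (1980). Lemma 4 follows the computation for symmetric spaces in Shima (1977), and we include its proof.

## 4 CHANGE-POINT MODELS ON A GROUP

Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. elements of a group $G$, with density $g$ with respect to $\mu$. For a known jump $c\in G$, an unknown $\theta\in G$ and a change point $M\in\{1,\dots,n-1\}$, we observe

$$X_i=\theta\,\varepsilon_i\quad(i\le M),\qquad X_i=\theta\,\varepsilon_i\,c\quad(i>M).$$

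We make the following assumptions.

- A.1 $G$ is a second countable Lie group.
- A.2 $g$ is continuous, positive, and tends to $0$ at infinity.
- A.3 $p_M(m)>0$ for every $m$.

Up to inverting $\theta$ and $c$, the example of Hieu et al. (2025) is the case $G=(0,\infty)$ and $g(x)=xe^{-x}$. The case $G=\mathrm{GL}_d(\mathbb R)$ includes matrix-normal observations with an unknown row covariance and a change in the column covariance.

For $y\in G^n$, define

$$I(y)=\int\prod_{i=1}^n g(uy_i)\,\mu(\mathrm du),\qquad S_f(y)=\sup_{u\in G}f(u^{-1})\prod_{i=1}^n g(uy_i),\qquad S=S_{\mathbf 1}.$$

These functions are finite, positive and symmetric in $y_1,\dots,y_n$. They are continuous, because $x\mapsto g(\cdot\,x)$ is continuous both for the supremum norm and in $L^1(\mu)$. For $a\in G$ and $ay=(ay_1,\dots,ay_n)$,

$$I(ay)=\Delta(a)^{-1}I(y),\qquad S(ay)=S(y). \tag{2}$$

Let $x^{(m)}=(x_1,\dots,x_m,x_{m+1}c^{-1},\dots,x_nc^{-1})$ and $z=x_1^{-1}x$. The likelihood is $\Delta(c)^{m-n}\prod_i g(\theta^{-1}x^{(m)}_i)$. The map $x\mapsto(x_1,z_2,\dots,z_n)$ preserves $\mu^{\otimes n}$, so integrating out $x_1$ gives

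$$p(z\,|\,m)=\Delta(c)^{m-n}I(z^{(m)})=\Delta(c)^{m-n}\Delta(x_1)\,I(x^{(m)}).$$

Hence (1) becomes

$$p_M(m\,|\,x)\ \propto\ p_M(m)\,p(z\,|\,m)\,\frac{S_f(x^{(m)})}{I(x^{(m)})}. \tag{3}$$

For $f=\mathbf 1$, this posterior depends only on $z$, by (2). In that case, failure of reconcilability is a marginalisation paradox.

**Example 1** (Laplace errors). Take $G=(\mathbb R,+)$, $g(x)=e^{-|x|}/2$, $n=4$, $c>0$ and $f=\mathbf 1$. Direct integration shows that $I/S$ equals $(3-e^{-2c})/4$ at $(0,0,0,\pm c)$ and $c+1/2$ at $\pm(0,c,0,c)$. Put

$$r=\frac{4c+2}{3-e^{-2c}}>1 .$$

The last factor in (3) multiplies the odds of $M=2$ against $M=1$ by $1/r$ when $x=(0,c,c,2c)$, and by $r$ when $x=(0,0,c,0)$. Whatever prior is used in the reduced model, the two analyses disagree by a factor of at least $r$ on one of these samples. This factor is unbounded as $c\to\infty$.

The following densities turn out to be the only candidates for avoiding this behaviour.

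**Definition 1.** The density $g$ is of *convex type* if

$$g(x)=\exp\big(-\Phi(x\cdot o)\big),$$

where

- $\mathsf D$ is an open convex subset of a finite-dimensional real affine space, and $o\in\mathsf D$;
- $G$ acts on $\mathsf D$ continuously and transitively by affine maps;
- $\Phi:\mathsf D\to\mathbb R$ is strictly convex, and $\omega\mapsto\Phi(a\cdot\omega)-\Phi(\omega)$ is affine for every $a\in G$.

The set $\mathsf D$ may be a single point. If $g$ is of convex type, then so are its left and right translates, and $g(\theta^{-1}x)$ is an exponential family with sufficient statistic $x\cdot o$. For exponential errors, $\mathsf D=(0,\infty)$ and $\Phi(\omega)=\omega-\log\omega$.

## 5 MAIN RESULTS

### 5.1 Evidence and sufficiency

The first result involves no group. Let $\Theta$ be a topological space with a Borel measure $\nu$ that charges every non-empty open set. Let $p(x\,|\,\cdot)$ be continuous, positive and bounded for each $x$ in a set $\mathsf X$. Write $L_y=\prod_i p(y_i\,|\,\cdot)$ for the likelihood of a sample $y$, with $L_y=1$ if $y$ is empty. Assume that $L_y$ is $\nu$-integrable for all $y\in\mathsf X^n$, and let

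$$R(y)=\frac{\int L_y\,\mathrm d\nu}{\sup L_y}$$

be the ratio of the Bayesian evidence to the possibilistic evidence.

**Theorem 1.** *Let $a,b\in\mathsf X^k$ and $t\in\mathsf X^{n-2k}$ be such that $L_a$, $L_b$ and $L_t$ have a common maximiser. Let $q_a$ and $q_b$ be the posterior densities, with respect to $\nu$, given the samples $(a,a,t)$ and $(b,b,t)$. Then*

$$\int\sqrt{q_aq_b}\,\mathrm d\nu=\frac{R(a,b,t)}{\sqrt{R(a,a,t)\,R(b,b,t)}}. \tag{4}$$

*In particular, if $R(y)=\prod_{i=1}^n w(y_i)$ on $\mathsf X^n$ for some function $w$, then $L_a$ and $L_b$ are proportional.*

When $n$ is even and $t$ is empty, proportionality of the two evidences thus forces the maximum likelihood estimator to be sufficient for samples of size $n/2$. We need this conclusion for pairs of observations, which explains the condition $n\ge4$ below.

### 5.2 Characterisation

**Theorem 2.** *Under Assumptions A.1–A.3, the following statements are equivalent.*

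*(i) There are an integer $n\ge4$, a possibility function $f$ on $G$, and a set $C$ generating a dense subgroup of $G$, such that $f$ is reconcilable at sample size $n$ for every jump $c\in C$.*

*(ii) For every $n\ge3$ and every $c\in G$, the prior $\mathbf 1$ yields $p_M(m\,|\,x)\propto p_M(m)\,p(z\,|\,m)$.*

*(iii) The group $G$ is unimodular and $g$ is of convex type.*

Statement (i) allows any prior possibility function. Unless (iii) holds, therefore, no possibility function can play the role that the right Haar measure plays in standard Bayesian inference.

The convex domain arises as follows. By Theorem 1, the average of the log-likelihoods of two observations is, up to a constant, the log-likelihood of a single observation. The log-likelihoods modulo constants therefore form a convex set, on which $G$ acts transitively. A topological argument shows that this set is finite-dimensional, and the smoothness of $g$ follows.

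### 5.3 Explicit lists

We call $g$ *paradox-free* when the statements of Theorem 2 hold. Assumptions A.1–A.3 remain in force. Let

$$\phi(\lambda)=\frac{e^\lambda-1-\lambda}{\lambda^2},\qquad \phi(0)=\frac12 .$$

**Corollary 1.** *On $G=\mathbb R^d$, the density $g$ is paradox-free if and only if*

$$g(x)\propto\prod_{j=1}^d\exp\big(-y_j^2\,\phi(\lambda_jy_j)\big),\qquad y=B(x-x_0),$$

*for some invertible matrix $B$, some $x_0\in\mathbb R^d$ and some $\lambda_1,\dots,\lambda_d\in\mathbb R$.*

The factors are normal when $\lambda_j=0$ and log-gamma otherwise, in the parametrisation of Prentice (1974). On $G=(0,\infty)$, the paradox-free errors are thus the log-normal variables and the positive multiples of non-zero powers of gamma variables. The set $C=\{2,3\}$ generates a dense subgroup, which gives the statement in the introduction.

**Corollary 2.** *On $G=\mathrm{GL}_d(\mathbb R)$ with $d\ge2$, the density $g$ is paradox-free if and only if*

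$$g(x)\propto(\det Q)^\beta e^{-\beta\operatorname{tr}Q},\qquad Q=(\det P)^sP^{\alpha},\qquad P=(axb)(axb)^\intercal,$$

*for some $a,b\in G$, $\beta>(d-1)/2$, $\alpha\in\{-1,1\}$ and $s\in\mathbb R$ with $\alpha+ds\ne0$.*

For these densities, $Q$ has a Wishart distribution.

**Corollary 3.** *On a compact group, only the uniform density is paradox-free. No density is paradox-free on a non-unimodular group, or on a connected non-compact semisimple group.*

For instance, the paradox occurs with von Mises errors on the circle, and with every density satisfying A.2 on the location-scale group. On general groups, there are paradox-free densities besides the normal and Wishart ones.

**Example 2.** Let $G$ be the solvable group of matrices

$$x=\begin{pmatrix}A&0\\ v^\intercal&1\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\ b&a\end{pmatrix},\qquad a>0,\ b\in\mathbb R,\ v\in\mathbb R^2 .$$

The measure $a^{-2}\,\mathrm da\,\mathrm db\,\mathrm dv$ is both left and right invariant. The group acts transitively on $\mathsf D=\{(P,q):P\succ0,\ P_{11}=1,\ q\in\mathbb R^2\}$ by

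$$x\cdot(P,q)=\big(APA^\intercal,\ A(q+Pv)\big).$$

The function $\Phi(P,q)=\operatorname{tr}P-\log\det P+q^\intercal P^{-1}q$ is strictly convex, and

$$\Phi(x\cdot(P,q))-\Phi(P,q)=\operatorname{tr}(APA^\intercal-P)-2\log a+2v^\intercal q+v^\intercal Pv$$

is affine. Taking $o=(\mathrm{Id},0)$ shows that $g(x)\propto a^2\exp(-a^2-b^2-|v|^2)$ is paradox-free.

### 5.4 Role of the assumptions

**One jump is not enough** On $\mathbb R$, let $g(x)\propto\exp(-x^2/2-h(x))$, where $h$ is continuous, non-constant and has period $c/n$. Adding $c$ to one $y_i$ and replacing $u$ by $u-c/n$ multiplies $\prod_i g(u+y_i)$ by a constant. The ratio $I/S$ is unchanged, so there is no paradox for this particular pair $(n,c)$.

**A.2 cannot be dropped** The density $e^{-x}\mathbf 1_{[0,\infty)}(x)$ on $\mathbb R$ has $I/S=1/n$. It produces no paradox, although it is not in the list of Corollary 1.

**Boundedness of the prior** Suppose that $g$ is of convex type, that $G$ is not unimodular, and that $\Delta g^n$ is bounded. The factorisation (6) below shows that the weight $f=1/\Delta$ would make $I/S_f$ constant. This weight is unbounded, so it is not a possibility function.

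## 6 CONCLUSION

Propriety in the sense of possibility theory does not protect against marginalisation paradoxes. In change-point models on a Lie group satisfying A.1–A.3, with $n\ge4$, the uninformative prior avoids them for all jumps exactly when the group is unimodular and the errors are of convex type. The exponential example is one of these cases. We have not settled necessity for $n=3$, where Theorem 1 gives no information about pairs, nor classified the densities that violate A.2.

## References

Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika*, 70(2):343–365.

Barndorff-Nielsen, O., Blæsild, P., Jensen, J. L., and Jørgensen, B. (1982). Exponential transformation models. *Proceedings of the Royal Society of London A*, 379:41–65.

Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F., and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. In *Conference on Learning Theory*. arXiv:1305.4324.

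Berger, J. O., Liseo, B., and Wolpert, R. L. (1999). Integrated likelihood methods for eliminating nuisance parameters. *Statistical Science*, 14(1):1–28.

Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics*, 12:193–202.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika*, 67(1):59–63.

Dawid, A. P., Stone, M., and Zidek, J. V. (1973). Marginalization paradoxes in Bayesian and structural inference. *Journal of the Royal Statistical Society B*, 35(2):189–213.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, 6(1):68–90.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33(3):986–1001.

Hieu, N. M., Houssineau, J., Chada, N. K., and Delande, E. (2025). Decoupling epistemic and aleatoric uncertainties with possibility theory. In *AISTATS*, PMLR 258.

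Kontsevich, M. and Odesskii, A. (2023). When the Fourier transform is one loop exact? arXiv:2306.02178.

Prentice, R. L. (1974). A log gamma model and its maximum likelihood estimation. *Biometrika*, 61(3):539–544.

Procesi, C. (1976). The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19(3):306–381.

Shima, H. (1977). Symmetric spaces with invariant locally Hessian structures. *Journal of the Mathematical Society of Japan*, 29(3):581–589.

Shima, H. (1980). Homogeneous Hessian manifolds. *Annales de l'Institut Fourier*, 30(3):91–128.

Vinberg, E. B. (1963). The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society*, 12:340–403.

# Supplementary Material

## A PROOF OF THEOREM 1

Since $q_a\propto L_a^2L_t$ and $q_b\propto L_b^2L_t$,

$$\int\sqrt{q_aq_b}\,\mathrm d\nu=\frac{\int L_aL_bL_t\,\mathrm d\nu}{\big(\int L_a^2L_t\,\mathrm d\nu\int L_b^2L_t\,\mathrm d\nu\big)^{1/2}} .$$

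The three integrands attain their suprema at the common maximiser. Hence

$$(\sup L_aL_bL_t)^2=\sup (L_a^2L_t)\,\sup (L_b^2L_t),$$

and (4) follows.

If $R$ has product form, the right-hand side of (4) equals $1$. Equality in the Cauchy–Schwarz inequality gives $q_a=q_b$ almost everywhere, and hence everywhere by continuity. As $L_t>0$, the functions $L_a$ and $L_b$ are proportional. □

## B PROOF OF THEOREM 2

### B.1 THREE LEMMAS

**Lemma 1.** *If statement (i) holds at sample size $n$, then there is $R_0>0$ such that*

$$\frac{I(y)}{S(y)}=R_0\prod_{i=1}^n\Delta(y_i)^{-1/n}\qquad\text{for all }y\in G^n. \tag{5}$$

*Proof.* Put $R_f=I/S_f$ and let $c\in C$. By (3) and A.3, reconcilability implies that $R_f(x^{(2)})/R_f(x^{(1)})$ does not depend on $x$. As $x$ ranges over $G^n$, so does $y=x^{(1)}$, and $x^{(2)}=(y_1,y_2c,y_3,\dots,y_n)$. Thus there is $\kappa(c)>0$ such that

$$R_f(y_1,y_2c,y_3,\dots,y_n)=\kappa(c)\,R_f(y)\qquad\text{for all }y .$$

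The elements $c$ for which such an identity holds form a subgroup, on which $\kappa$ is a homomorphism. This subgroup is closed because $R_f$ is continuous, so it is $G$. By symmetry, the identity holds in every coordinate. Therefore $R_f(y)=R_0\prod_i\kappa(y_i)$, with $R_0=R_f(\mathsf e,\dots,\mathsf e)$.

Together with (2), this gives

$$S_f(ay)=\Delta(a)^{-1}\kappa(a)^{-n}S_f(y).$$

Since $S_f\le(\sup g)^n$, the homomorphism $\Delta^{-1}\kappa^{-n}:G\to(0,\infty)$ is bounded, hence trivial. Thus $\kappa=\Delta^{-1/n}$ and $S_f(ay)=S_f(y)$. Finally,

$$S_f(y)=\sup_{a}S_f(ay)=\sup_{a,u}f(u^{-1})\prod_i g(uay_i)=S(y),$$

because $\sup f=1$. □

**Lemma 2.** *Let $g$ be of convex type. For $y\in G^n$, choose $\bar y\in G$ with $\bar y\cdot o=n^{-1}\sum_i y_i\cdot o$. Then*

$$\frac{I(y)}{S(y)}=\Delta(\bar y)^{-1}\,\frac{\int g^n\,\mathrm d\mu}{\sup g^n}.$$

*Proof.* The element $\bar y$ exists by convexity and transitivity. For each $u$, the function $\omega\mapsto\Phi(u\cdot\omega)-\Phi(\omega)$ is affine, so its mean over the points $y_i\cdot o$ is its value at $\bar y\cdot o$. This means that

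$$\prod_i g(uy_i)=g(u\bar y)^n\,\frac{\prod_i g(y_i)}{g(\bar y)^n}. \tag{6}$$

Integrate over $u$, and divide by the supremum over $u$. □

**Lemma 3.** *Let $g$ be of convex type. The stabiliser of $o$ is compact, the action is smooth, and the orbit map $x\mapsto x\cdot o$ is a submersion. The function $\Phi$ is smooth, and its Hessian $H$ is a $G$-invariant Riemannian metric on $\mathsf D$.*

*Proof.* The stabiliser is closed and lies in the compact set $\{g\ge g(\mathsf e)\}$. A continuous homomorphism between Lie groups is smooth, so the action is smooth. The orbit map of a smooth transitive action of a second countable Lie group is a submersion.

Let $W$ be the span of $\Phi$ and the affine functions on $\mathsf D$. This space is finite-dimensional and is preserved by composition with elements of $G$. The resulting representation is continuous, since the convex function $\Phi$ is continuous and point evaluations span the dual of $W$. It is therefore smooth. The function $x\mapsto\Phi(x\cdot o)$ is a matrix coefficient, hence smooth, and so $\Phi$ is smooth.

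The Hessian is invariant because $G$ changes $\Phi$ only by affine functions. Strict convexity makes $\nabla\Phi$ injective, so its image is open by invariance of domain. By Sard's theorem, $H$ is non-degenerate at some point. By invariance, it is positive definite everywhere. □

### B.2 PROOF OF THE EQUIVALENCES

If (iii) holds, then $I/S$ is constant by Lemma 2, and (3) gives (ii). Clearly (ii) implies (i). We now assume (i), so that (5) holds for some $n\ge4$, and we prove (iii).

Replacing $g$ by a left translate changes neither $I$ nor $S$, and does not affect whether $g$ is of convex type. We may therefore assume that $g$ is maximal at $\mathsf e$. Put

$$V=-\log\big(g/g(\mathsf e)\big)\ge0,\qquad K=\{V=0\}.$$

By A.2, the function $V$ is continuous and has compact sublevel sets.

**Step 1: midpoints.** Let $x,y\in G$, and let $h\in G$ be such that $u=h^{-1}$ minimises $V(ux)+V(uy)$. Such an $h$ exists by compactness. The point $h^{-1}$ also minimises $V(uh)$.

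Apply Theorem 1 with $\Theta=G$, $\nu=\mu$, likelihood $p(x\,|\,u)=g(ux)$, and

$$a=(x,y),\qquad b=(h,h),\qquad t=(h,\dots,h)\in G^{n-4}.$$

The ratio $R$ has product form by (5). We obtain

$$\tfrac12\big(V(ux)+V(uy)\big)=V(uh)+\delta(x,y)\qquad\text{for all }u\in G, \tag{7}$$

where $\delta(x,y)\ge0$ is the minimum of the left-hand side.

Taking $x=y=\mathsf e$ and $h^{-1}=k\in K$ gives $V(\cdot\,k^{-1})=V$, and hence $V(\cdot\,k)=V$. Conversely, $V(\cdot\,k)=V$ implies $V(k)=0$. So $K$ is the compact subgroup of elements whose right translations preserve $V$. Moreover, $\delta(x,y)=0$ holds exactly when $ux,uy\in K$ for some $u$, that is, when $xK=yK$.

**Step 2: the convex set.** Let $\mathcal F$ be the vector space of real functions on $G$ that vanish at $\mathsf e$, with the topology of pointwise convergence. Define the continuous map

$$T:G\to\mathcal F,\qquad T(x)(u)=V(ux)-V(x).$$

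If $T(x)=T(y)$, then $V(\cdot\,x)$ and $V(\cdot\,y)$ differ by a constant. The constant is zero, since both functions have minimum $0$. Thus $T(x)=T(y)$ if and only if $xK=yK$.

Set $\mathsf D=T(G)$ and $o=T(\mathsf e)$, and define $\Phi(T(x))=V(x)$. Evaluating (7) at $u=\mathsf e$ and subtracting gives

$$T(h)=\tfrac12\big(T(x)+T(y)\big),\qquad V(h)=\tfrac12\big(V(x)+V(y)\big)-\delta(x,y). \tag{8}$$

For $r\ge0$, the set $\mathsf D_r=T(\{V\le r\})$ is compact, and by (8) it contains the midpoint of any two of its points. It is therefore convex, and so is $\mathsf D=\bigcup_r\mathsf D_r$.

The map $T$ induces a continuous bijection from the compact space $\{V\le r\}/K$ onto the Hausdorff space $\mathsf D_r$, hence a homeomorphism. In particular, $\Phi$ is continuous on each $\mathsf D_r$. By (8) and Step 1, it is strictly midpoint convex. It is therefore strictly convex.

**Step 3: finite dimension.** Every simplex with vertices in $\mathsf D$ lies in some $\mathsf D_r$, and so embeds topologically in the manifold $G/K$. By invariance of domain, its dimension is at most $\dim G$. Hence $\mathsf D$ has a finite-dimensional affine hull $E$, and has non-empty interior in $E$.

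**Step 4: the action.** The formula $(a\cdot F)(u)=F(ua)-F(a)$ defines a linear action of $G$ on $\mathcal F$, and $a\cdot T(x)=T(ax)$. It restricts to an affine action on $E$ that is transitive on $\mathsf D$. This action is continuous, because $a\mapsto T(ax)$ is continuous for every $x$. By transitivity, $\mathsf D$ is open in $E$. For $\omega=T(x)$,

$$\Phi(a\cdot\omega)-\Phi(\omega)=V(ax)-V(x)=\omega(a),$$

which is affine in $\omega$. After adding a constant to $\Phi$, we have $g(x)=\exp(-\Phi(x\cdot o))$. Thus $g$ is of convex type.

**Step 5: unimodularity.** Since $\Delta=1$ on the compact group $K$, the formula $\chi(x\cdot o)=\log\Delta(x)$ defines a smooth function on $\mathsf D$. Comparing (5) with Lemma 2, where the constants agree by taking all $y_i=\mathsf e$, gives

$$\chi\Big(\frac1n\sum_i\omega_i\Big)=\frac1n\sum_i\chi(\omega_i).$$

Differentiating in $\omega_1$ and $\omega_2$ shows that $\chi$ is affine. Its differential $\xi$ is a constant covector. It is $G$-invariant, because $\chi(a\cdot\omega)=\chi(\omega)+\log\Delta(a)$.

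Suppose that $\xi\neq0$. The vector field $Y=H^{-1}\xi$ is $G$-invariant, so $\xi(Y)$ is a constant $\rho>0$. By transitivity, all integral curves of $Y$ exist on a common time interval. Hence its flow $\tau_t$ is defined for all $t\in\mathbb R$, and commutes with $G$.

Use $\eta=\nabla\Phi(\omega)$ as coordinates on $\mathsf D$. In these coordinates, $\tau_t$ is the translation by $t\xi$. The metric is $D^2\Psi=H^{-1}$, where $\Psi$ is the Legendre transform of $\Phi$. We have

$$\partial_\xi^2\Psi=\xi(H^{-1}\xi)=\rho,\qquad\text{so}\qquad\partial_\xi^2D^2\Psi=0 .$$

Thus $t\mapsto D^2\Psi(\eta+t\xi)$ is affine and positive definite on the whole real line, and is therefore constant. It follows that $\tau_t$ is an isometry.

In particular, $\tau_1$ preserves the Riemannian volume. This volume is $G$-invariant, so it is a multiple of the image of $\mu$ under the orbit map. Choose $a$ with $a\cdot o=\tau_1(o)$. Then $\tau_1(x\cdot o)=xa\cdot o$, and for every continuous compactly supported $F$ on $\mathsf D$,

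$$\int F(xa\cdot o)\,\mu(\mathrm dx)=\int F(x\cdot o)\,\mu(\mathrm dx).$$

Hence $\Delta(a)=1$. But $\log\Delta(a)=\chi(\tau_1(o))-\chi(o)=\rho>0$, a contradiction. So $\xi=0$, and $G$ is unimodular. □

## C PROOFS OF THE COROLLARIES

### C.1 SYMMETRIC PAIRS

Let $g$ be of convex type and maximal at $\mathsf e$, and define $V$ and $K$ as in Section B.2. The point $o$ is the unique minimiser of $\Phi$, so $K$ is its stabiliser. Write $\mathfrak g$ and $\mathfrak k$ for the Lie algebras of $G$ and $K$.

**Lemma 4.** *Suppose that $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p$ is $\mathrm{Ad}(K)$-invariant and $[\mathfrak p,\mathfrak p]\subset\mathfrak k$. Then $\mathfrak p$ carries an $\mathrm{Ad}(K)$-invariant inner product and an $\mathrm{Ad}(K)$-equivariant linear map $X\mapsto L_X$ into the self-adjoint operators, such that*

$$L_XY=L_YX,\qquad [L_X,L_Y]Z=[[X,Y],Z],\qquad V(\exp X)=\langle\phi(L_X)X,X\rangle .$$

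*Proof.* Take $o$ as the origin, and identify the ambient space of $\mathsf D$ with $\mathfrak p$ through the differential of the orbit map. Then $K$ acts by $\mathrm{Ad}$, and $X\in\mathfrak p$ acts infinitesimally by an affine map $\omega\mapsto L_X\omega+X$, with $L$ linear and equivariant.

The bracket of the maps attached to $X$ and $Y$ has linear part $[L_X,L_Y]$ and constant part $L_XY-L_YX$. It represents $[X,Y]\in\mathfrak k$, which gives the first two identities.

Let $\langle\cdot,\cdot\rangle=H(o)$. Differentiating the invariance of $H$ along $X$ gives

$$D^3\Phi(o)(X,Y,Z)+\langle L_XY,Z\rangle+\langle Y,L_XZ\rangle=0 .$$

Exchange $X$ and $Y$ and subtract. This gives $\langle Y,L_ZX\rangle=\langle X,L_ZY\rangle$, so $L_Z$ is self-adjoint.

Put $L=L_X$ and $\omega(t)=\exp(tX)\cdot o$. Then $\omega'(t)=e^{tL}X$, and invariance gives $H(\omega(t))=e^{-2tL}$. Hence $\frac{\mathrm d}{\mathrm dt}\nabla\Phi(\omega(t))=e^{-tL}X$. Since $\nabla\Phi(o)=0$,

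$$\frac{\mathrm d}{\mathrm dt}\Phi(\omega(t))=\int_0^t\langle e^{-sL}X,e^{tL}X\rangle\,\mathrm ds=\int_0^t\langle e^{sL}X,X\rangle\,\mathrm ds .$$

Integrating over $t\in[0,1]$ gives the last identity. □

### C.2 PROOF OF COROLLARY 1

Let $g$ be paradox-free, translated so that it is maximal at $0$. The compact subgroup $K$ is trivial, and Lemma 4 applies with $\mathfrak p=\mathbb R^d$.

The operators $L_X$ commute and are self-adjoint, so they have a common orthonormal eigenbasis $v_1,\dots,v_d$. For $i\ne j$, the vector $L_{v_i}v_j=L_{v_j}v_i$ is a multiple of both $v_j$ and $v_i$, so it vanishes. Writing $L_{v_j}v_j=\lambda_jv_j$, we obtain

$$V\Big(\sum_jy_jv_j\Big)=\sum_jy_j^2\,\phi(\lambda_jy_j).$$

Conversely, a normal factor is of convex type, with translations of $\mathbb R$ and $\Phi(\omega)=\omega^2/2$. A log-gamma factor is of convex type, with the action $y\cdot\omega=e^{\lambda y}\omega$ on $(0,\infty)$ and $\Phi(\omega)=(\omega-\log\omega)/\lambda^2$. Products and invertible affine changes of variable preserve convex type. □

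### C.3 PROOF OF COROLLARY 2

Let $g$ be paradox-free. After a translation and a conjugation, we may assume that $g$ is maximal at the identity and that $K\subset\mathrm O(d)$. Let $\mathfrak p$ be the space of symmetric matrices. By the polar decomposition, $G/K$ is homeomorphic to $\mathfrak p\times\mathrm O(d)/K$. It is also homeomorphic to the contractible set $\mathsf D$. A contractible closed manifold is a point, so $K=\mathrm O(d)$ and Lemma 4 applies.

The $\mathrm O(d)$-invariant trilinear forms on symmetric matrices are spanned by products of traces (Procesi, 1976). Hence there are constants $\alpha,\gamma,\zeta,\zeta'$ such that, for traceless $X$ and $Y$,

$$L_XY=\alpha(XY+YX)_0+\gamma\operatorname{tr}(XY)\,\mathrm{Id},\qquad L_{\mathrm{Id}}X=\zeta X,\qquad L_{\mathrm{Id}}\mathrm{Id}=\zeta'\,\mathrm{Id},$$

where the subscript $0$ denotes the traceless part. For traceless $X,Y,Z$, expanding gives

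$$[L_X,L_Y]Z=\alpha^2[[X,Y],Z]+\Big(\gamma\zeta-\frac{4\alpha^2}{d}\Big)\big(\operatorname{tr}(YZ)X-\operatorname{tr}(XZ)Y\big).$$

By Lemma 4, this equals $[[X,Y],Z]$.

If $d\ge3$, choosing linearly independent diagonal $X,Y$ and $Z=X$ shows that $\gamma\zeta=4\alpha^2/d$, and then $\alpha^2=1$. If $d=2$, then $(XY+YX)_0=0$, so we may take $\alpha=1$, and again $\gamma\zeta=4/d$. In both cases $\zeta\ne0$. The relation $[L_{\mathrm{Id}},L_X]\mathrm{Id}=0$ then gives $\zeta'=\zeta$.

Define $s$ by $\alpha+ds=\zeta/2$, and put $\sigma X=\alpha X+s\operatorname{tr}(X)\,\mathrm{Id}$. The map $\sigma$ is invertible, and the preceding relations say that

$$\sigma(L_XY)=(\sigma X)(\sigma Y)+(\sigma Y)(\sigma X)\qquad\text{for all }X,Y\in\mathfrak p .$$

For $U=\sigma^{-1}(\mathrm{Id}/2)$ we have $L_XU=X$, so self-adjointness gives $\langle X,Y\rangle=\langle L_XY,U\rangle$. The linear form $\langle\cdot,U\rangle$ is $\mathrm O(d)$-invariant, hence a multiple of the trace. Therefore $\langle X,Y\rangle=4\beta\operatorname{tr}((\sigma X)(\sigma Y))$ for some $\beta>0$, and Lemma 4 gives

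$$V(e^X)=\beta\operatorname{tr}\big(e^{2\sigma X}-\mathrm{Id}-2\sigma X\big).$$

If $x=e^Xk$ with $k\in\mathrm O(d)$, then $V(x)=V(e^X)$, $P=xx^\intercal=e^{2X}$ and $Q=e^{2\sigma X}=(\det P)^sP^\alpha$. This is the stated form. The image of $\mu$ under $x\mapsto Q$ is a multiple of $(\det Q)^{-(d+1)/2}\,\mathrm dQ$, so $g$ is integrable exactly when $\beta>(d-1)/2$.

Conversely, let $G$ act on the positive definite matrices by

$$x\cdot Q=|\det x|^{2s}\,xQx^\intercal\quad(\alpha=1),\qquad x\cdot Q=|\det x|^{2s}\,(x^\intercal)^{-1}Qx^{-1}\quad(\alpha=-1).$$

The action is transitive because $\alpha+ds\ne0$. The function $\Phi(Q)=\beta(\operatorname{tr}Q-\log\det Q)$ satisfies Definition 1. Left and right translations preserve convex type, which accounts for $a$ and $b$. □

### C.4 PROOF OF COROLLARY 3

If $G$ is compact and $g$ is of convex type, then $\mathsf D$ is compact and open in its affine hull. It is therefore a point, and $g$ is constant. Conversely, the uniform density is of convex type. The non-unimodular case is part of Theorem 2.

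Let $G$ be connected and semisimple, and let $g$ be of convex type. Suppose that $\mathsf D$ is not a point, so that $\Phi$ is not affine. In the space $W$ of Lemma 3, the affine functions form an invariant hyperplane, and $G$ acts trivially on the quotient. By Weyl's theorem on complete reducibility, some function $\Phi+\ell$ with $\ell$ affine is $G$-invariant. By transitivity it is constant, which contradicts strict convexity. Hence $\mathsf D$ is a point and $g$ is constant. By A.2, this forces $G$ to be compact. □
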